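\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\adm}{\textit{adm}}
\newcommand{\com}{\textit{com}}
\newcommand{\grd}{\textit{grd}}
\newcommand{\pref}{\textit{pref}}
\newcommand{\stb}{\textit{stb}}
\newcommand{\sem}{\textit{sem}}
\newcommand{\stage}{\textit{stage}}
\newcommand{\In}{\mathtt{in}}
\newcommand{\Out}{\mathtt{out}}
\newcommand{\Un}{\mathtt{undec}}
\newcommand{\proj}[2]{{#1}{\downarrow}_{#2}}
\newcommand{\ind}[1]{X\perp_{#1}Y\mid Z}
\newcommand{\tch}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Exact Separation Criteria for Argumentation\\ with Collective Attacks}
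\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principles such as directionality and SCC-recursiveness say that some parts of an argumentation framework are irrelevant to others. We determine how much irrelevance, in the sense of conditional independence of labels, is guaranteed by the structure of a framework with collective attacks (SETAF). Suppose that the arguments are grouped into modules of unrestricted size, and that a directed graph prescribes which modules may attack which. Then the guaranteed independences are given exactly by d-separation for admissible and complete semantics, by $\sigma$-separation for preferred semantics, by separation in the moral graph for stable semantics, and by disconnectedness for semi-stable and stage semantics. The same holds for Dung's frameworks. Among the conflict-free SETAF semantics that satisfy a splitting principle and agree with grounded semantics when all cycles are loops, complete semantics is the only one that obeys d-separation. For graphs on single arguments, we give exact polynomial-time criteria for complete and stable semantics in terms of even and odd cycles. For preferred semantics this finer problem is coNP-hard. We solve it for queries that partition the arguments, provided that the graph permits all loops.
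\end{abstract}

\section{Introduction}

In the argumentation frameworks (AFs) of \citet{Dung95}, the status of an argument is derived from a directed graph of attacks. There are many semantics for doing so, and they are commonly compared by the principles they satisfy \citep{BG07,TV17}. Several central principles concern relevance. Non-interference \citep{CCD12} says that disconnected parts do not affect each other. Directionality says that arguments are affected only by their ancestors. SCC-recursiveness \citep{BGG05} says that a strongly connected component (SCC) can be evaluated once its attackers have been evaluated.

\citet{DKUW22} carried these principles over to the frameworks with collective attacks (SETAFs) of \citet{NP06}. Their key notion is \emph{influence}, that is, reachability in the primal graph. Their results raise the converse question. Do the principles capture all the irrelevance that the graph guarantees? In particular, is an SCC really indivisible?

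Conditional independence makes this question precise: given the labels of $Z$, can the labels of $X$ and of $Y$ be chosen separately? \citet{RTKS20} introduced this notion for AFs. They obtained a sound test by replacing the SCCs with acyclic structures and applying the d-separation criterion of \citet{Pearl88}. \citet{BRTT25} developed sound tests for assumption-based argumentation. For Bayesian networks, d-separation is known to be \emph{exact}: it finds every independence that the graph guarantees \citep{GVP90}. To our knowledge, no such theorem was available for an argumentation semantics with multiple extensions.

We prove such theorems for six semantics. At the level of modules, preferred semantics admits nothing better than treating each SCC as a unit. In contrast, admissible, complete and stable semantics can be separated inside an SCC. Our contributions are the following.
\begin{itemize}
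\item After the background in Section~\ref{sec:background}, we show in Section~\ref{sec:gluing} when two labellings can be glued together.
\item We give exact criteria for graphs whose vertices stand for modules of unrestricted size (Section~\ref{sec:modules}, Table~\ref{tab:criteria}). They cover admissible, complete, preferred, stable, semi-stable and stage semantics, for both AFs and SETAFs.
\item We show that d-separation characterizes complete semantics among the conflict-free SETAF semantics that satisfy a splitting principle and agree with grounded semantics when all cycles are loops (Section~\ref{sec:char}).
\item We turn to SETAFs whose primal graph is contained in a given graph (Section~\ref{sec:single}). We give exact criteria for complete and stable semantics. For preferred semantics we give a sound criterion, which is exact if the graph has all loops and $X,Y,Z$ partition its vertices.
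\item We show that this finer problem is solvable in polynomial time for complete and stable semantics, and coNP-hard for preferred semantics (Section~\ref{sec:computation}).
\end{itemize}

\section{Background}\label{sec:background}

A SETAF is a pair $SF=(A,R)$ of a finite set $A$ of arguments and a set $R$ of attacks $(T,h)$, with \emph{tail} $\emptyset\neq T\subseteq A$ and \emph{head} $h\in A$. We write $(t,h)$ for $(\{t\},h)$. An AF is a SETAF in which all tails are singletons. For $E\subseteq A$, let $E^+$ be the set of heads of attacks whose tail is contained in $E$. The \emph{range} of $E$ is $E\cup E^+$.

The set $E$ is \emph{conflict-free} if $E\cap E^+=\emptyset$. It \emph{defends} $a$ if the tail of every attack on $a$ meets $E^+$. A \emph{semantics} $\sigma$ assigns to each SETAF a set $\sigma(SF)$ of conflict-free sets, called extensions.

\begin{definition}
A conflict-free set is \emph{admissible} (\adm) if it defends its members, \emph{complete} (\com) if it defends exactly its members, and \emph{stable} (\stb) if its range is $A$. The \emph{grounded} extension (\grd) is the least complete one. The \emph{preferred} extensions (\pref) are the maximal admissible sets. The \emph{semi-stable} (\sem) and \emph{stage} (\stage) extensions have a maximal range among the admissible and the conflict-free sets, respectively.
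\end{definition}

Stable extensions are preferred, and preferred extensions are complete. Under all these semantics, the extensions of a disjoint union of SETAFs are the unions of one extension from each part.

The \emph{primal graph} of $SF$ has an edge $t\to h$ whenever $t\in T$ for some $(T,h)\in R$. We write $N[B]$ for the set $B$ together with all its in-neighbours in this graph. Paths and cycles are simple, and they are directed unless stated otherwise. A loop is an odd cycle. A digraph is \emph{bipartite} if it has a two-colouring in which every edge joins different colours. Recall that a strongly connected digraph without odd cycles is bipartite. Subgraphs need not be induced.

A set $U\subseteq A$ is \emph{uninfluenced} if $N[U]=U$. In this case $\proj{SF}{U}$ consists of $U$ and the attacks on its members. Admissible, complete and preferred semantics satisfy \emph{directionality} \citep{DKUW22}: for every uninfluenced $U$,
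\[
\sigma(\proj{SF}{U})=\{E\cap U\mid E\in\sigma(SF)\}.
\]
The \emph{reduct} $SF^E$, from the same paper, has the arguments outside the range of $E$. Its attacks are the pairs $(T\setminus E,h)$ such that $(T,h)\in R$, $T\cap E^+=\emptyset$ and $h\notin E\cup E^+$.

A \emph{labelling} is a map $L\colon A\to\{\In,\Out,\Un\}$. The labels $\In$ and $\Out$ are \emph{decided}, and \emph{opposite} to each other. The labelling of an extension $E$ is $\In$ on $E$, $\Out$ on $E^+$ and $\Un$ elsewhere. If $E\in\sigma(SF)$, we call it a \emph{$\sigma$-labelling}. The \emph{verdict} of $L$ on $a$ is
\[
\widehat L(a)=\begin{cases}
\Out&\text{if the tail of some attack on $a$ is entirely $\In$,}\\
\In&\text{if the tail of every attack on $a$ has a member that is $\Out$,}\\
\Un&\text{otherwise.}
\end{cases}
\]
The following facts are immediate from the definitions; see also \citet{FB19}.
\begin{itemize}
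\item $L$ is complete iff $L(a)=\widehat L(a)$ for all $a$. It is stable iff, in addition, all labels are decided.
\item $L$ is admissible iff for all $a$, either $L(a)=\widehat L(a)$, or $L(a)=\Un$ and $\widehat L(a)=\In$.
\item A decided verdict does not change when labels $\Un$ are replaced by decided ones.
\item Raising labels in the order $\Out<\Un<\In$ can only lower verdicts.
\end{itemize}

Throughout, $X$, $Y$ and $Z$ are pairwise disjoint. The next notion is that of \citet{RTKS20}, applied to SETAFs.

\begin{definition}[Independence]
For $X,Y,Z\subseteq A$, we say that $\ind{\sigma}$ holds in $SF$ if for all $\sigma$-labellings $L_1,L_2$ that agree on $Z$, some $\sigma$-labelling agrees with $L_1$ on $X\cup Z$ and with $L_2$ on $Y$.
\end{definition}

Under grounded semantics every such statement holds trivially.

\begin{example}\label{ex:running}
Let $a,\bar a$ attack each other, let $b,\bar b$ attack each other, and add arguments $c,d$ with the attacks
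\[
(\{a,d\},c),\quad (c,c),\quad (\{c,d\},d),\quad (\{b,d\},d).
\]
Take $X=\{a,\bar a\}$, $Y=\{b,\bar b\}$ and $Z=\{c,d\}$. The preferred extensions are $\{a,b\}$, $\{\bar a,b\}$, $\{\bar a,\bar b\}$ and $\{a,\bar b,d\}$. Both $\{a,b\}$ and $\{\bar a,\bar b\}$ leave $Z$ undecided. Their combination $\{a,\bar b\}$ is complete but not preferred. Hence $\ind{\pref}$ fails, although no argument has in-neighbours in both $X$ and $Y$.
\end{example}

\section{Gluing Labellings}\label{sec:gluing}

Admissible, complete and stable labellings can be checked one argument at a time, and preferred labellings cannot. For AFs this was studied by \citet{BBCGTV14}. We first locate the additional test that preferred semantics needs. The idea is related to the fact that a minimal non-empty admissible set of an AF lies in one SCC \citep{Thimm22}.

\begin{definition}[Improvement]
Let $L$ be a complete labelling and $B$ a non-empty set of arguments labelled $\Un$. An \emph{improvement of $L$ on $B$} is a labelling $M$ that agrees with $L$ outside $B$ and satisfies $M(b)=\widehat M(b)\neq\Un$ for all $b\in B$.
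\end{definition}

Whether $L$ has an improvement on $B$ depends only on its labels on $N[B]$.

\begin{lemma}\label{lem:improve}
A complete labelling is preferred iff it has no improvement. If it has one, then it has one on the vertex set of a strongly connected bipartite subgraph of the primal graph.
\end{lemma}
\begin{proof}
If $L$ is not preferred, the labelling of a larger preferred extension is an improvement. Conversely, let $M$ be an improvement on $B$. Every decided label of $M$ equals its verdict, so the arguments that are $\In$ under $M$ form an admissible set. This set meets $B$, as otherwise the members of $B$ would already be $\Out$ under $L$. So $L$ is not preferred.

Now consider the graph on $B$ formed by the primal edges that join opposite labels of $M$. Let $B_0$ be an SCC of this graph without incoming edges. The verdict on $b\in B_0$ is justified by in-neighbours with the opposite label, and these lie in $B_0$ or outside $B$. Resetting $B\setminus B_0$ to $\Un$ therefore gives an improvement on $B_0$.
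\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $L_1,L_2$ be $\sigma$-labellings of $SF$, and let $L$ be a labelling of an uninfluenced set $U$. Call $B\subseteq U$ \emph{covered} if, for some $i\in\{1,2\}$, $L$ agrees with $L_i$ on $N[B]$. Suppose that all singletons are covered. Then $L$ extends to a $\sigma$-labelling of $SF$ in each of the following cases:
\begin{enumerate}
\item $\sigma\in\{\adm,\com\}$;
\item $\sigma=\stb$, and all odd cycles of the primal graph lie in $U$;
\item $\sigma=\pref$, and every strongly connected bipartite subgraph of the primal graph that $L$ labels entirely $\Un$ is covered.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The condition on $a$ involves only $N[\{a\}]$. So $L$ is a $\sigma$-labelling of $\proj{SF}{U}$, and directionality applies.

2) For the same reason, $L$ is stable in $\proj{SF}{U}$. By directionality it extends to a preferred labelling $L^*$ of $SF$. Suppose that $L^*$ leaves arguments undecided. In the subgraph they induce, take an SCC $B$ without incoming edges. It lies outside $U$, so it is bipartite. Label one colour class $\In$ and the other $\Out$.

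Under $L^*$, every attack on $b\in B$ has an undecided member in its tail, and some attack on $b$ has no member that is $\Out$. All undecided members belong to the colour class opposite to $b$. Hence the new label of $b$ equals its new verdict. This is an improvement of $L^*$, a contradiction. So $L^*$ is stable.

3) As in 1), $L$ is complete in $\proj{SF}{U}$. If it is not preferred there, then by Lemma~\ref{lem:improve} it has an improvement on a covered set. Then $L_1$ or $L_2$ has an improvement too, a contradiction. Again directionality applies.
\end{proof}

Multiple extensions require even cycles; see \citet{DKW21} for SETAFs and \citet{Aracena08} for the same argument in Boolean networks. We need to know where these cycles lie.

\begin{lemma}\label{lem:even}
Let $L_1,L_2$ be complete labellings and $\Delta$ the set of arguments on which they differ. For every $a\in\Delta$, the primal graph has an even cycle inside $\Delta$ with a path to $a$ inside $\Delta$. If $L_1,L_2$ are preferred, the cycle can be chosen so that both labellings decide all its arguments.
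\end{lemma}
\begin{proof}
If $L_1(b)>L_2(b)$, then $b$ has an in-neighbour $c$ with $L_1(c)<L_2(c)$, and symmetrically. Walking backwards from $a$ in this way, we reach a cycle along which the two inequalities alternate. It is even.

Let $L_1,L_2$ be preferred. In the subgraph induced by $\Delta$, take an SCC $K$ that has no incoming edges and has a path to $a$. Suppose that each member of $K$ is undecided in one of the labellings. By symmetry, assume that $B=\{b\in K\mid L_1(b)=\Un\}$ is non-empty. Change $L_1$ on $B$ to the labels of $L_2$. The result contains all decided labels of $L_2$ on $N[B]$, so it is an improvement of $L_1$, a contradiction.

Hence some $b\in K$ is $\Out$ in one labelling and $\In$ in the other. Some tail attacking $b$ is entirely $\In$ in the former, and it has a member that is $\Out$ in the latter. Walking backwards through such members gives the required cycle.
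\end{proof}

\section{Separation of Modules}\label{sec:modules}

We first treat frameworks that are assembled from parts, where we know only which parts may attack which.

\begin{definition}[Diagram]
A \emph{diagram} is a finite digraph $G$ with vertex set $V$. A \emph{SETAF over $G$} is a SETAF whose arguments are partitioned into possibly empty \emph{modules} $A_v$, $v\in V$, such that every primal edge lies inside a module or leads from $A_u$ to $A_v$ for an edge $u\to v$ of $G$. In an independence statement, a set of vertices stands for the union of its modules.
\end{definition}

\begin{definition}[Separation]
Let $X,Y,Z\subseteq V$. Delete vertices and edges of $G$ as prescribed for $\sigma$ in Table~\ref{tab:criteria}. We say that $Z$ \emph{separates $X$ from $Y$ for $\sigma$} if no undirected path between $X$ and $Y$ remains.
\end{definition}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
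\hline
Semantics & Deleted vertices & Deleted edges & Criterion\\\hline
\adm, \com & non-ancestors & all that start in $Z$ & d-separation\\\hline
\pref & non-ancestors & all that start in $Z$ & SCC-separation\\
 & & and join different SCCs & \\\hline
\stb & none & all that start in $Z$ & moral separation\\\hline
\sem, \stage & none & none & disconnectedness\\\hline
\end{tabular}
\caption{The exact criteria for diagrams. A non-ancestor is a vertex without a path (possibly of length zero) to $X\cup Y\cup Z$.}
\label{tab:criteria}
\end{table}

These criteria come from the theory of graphical models. The first and third are reformulations of separation in the moral graph of the ancestors and of the whole graph, respectively \citep{LDLL90,Spirtes95}. The second is the $\sigma$-separation of \citet{FM17}, renamed here because $\sigma$ denotes a semantics.

\begin{example}\label{ex:G0}
Let $G_0$ be the diagram
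\[
x\longrightarrow z_1\rightleftarrows z_2\longleftarrow y,
\]
which \citet{Spirtes95} used in his study of feedback. The set $\{z_1,z_2\}$ separates $x$ from $y$ for complete and stable semantics, but not for preferred semantics. The SETAF of Example~\ref{ex:running} is a SETAF over $G_0$.
\end{example}

\begin{theorem}\label{thm:modules}
Let $\sigma\in\{\adm,\com,\pref,\stb,\sem,\stage\}$ and let $G$ be a diagram. For all $X,Y,Z\subseteq V$ the following are equivalent:
\begin{enumerate}
\item $Z$ separates $X$ from $Y$ for $\sigma$;
\item $\ind{\sigma}$ holds in every SETAF over $G$;
\item $\ind{\sigma}$ holds in every AF over $G$.
\end{enumerate}
Moreover, there is a single AF over $G$ in which $\ind{\sigma}$ holds exactly for the triples that satisfy~1.
\end{theorem}

Clearly 2 implies 3. We show that 1 implies 2, and then construct a counterexample to 3 whenever 1 fails. Each counterexample has a $\sigma$-labelling, so it remains a counterexample in the disjoint union of all of them. This gives the last claim, in the manner of \citet{GP90}.

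\subsection{Soundness}

Suppose that $Z$ separates $X$ from $Y$, and let $L_1,L_2$ be $\sigma$-labellings that agree on $Z$. Let $U$ be the union of the modules that are not deleted. It is uninfluenced. Define $L$ on $U$ as $L_1$ on those connected components of the remaining graph that meet $X$, and as $L_2$ on the others. Then $L$ agrees with $L_1$ on $X\cup Z$ and with $L_2$ on $Y$.

For \sem{} and \stage{} the framework is the disjoint union of these two parts, and we are done. In the other cases, a primal edge between different components starts in a module of $Z$, where $L_1=L_2$. So every set of arguments within one component is covered. For \stb{} we have $U=A$. For \pref{}, a strongly connected subgraph of the primal graph lies in the modules of one SCC of $G$, and hence within one component. Lemma~\ref{lem:glue} now extends $L$ to a $\sigma$-labelling.\qed

\medskip
For preferred semantics on AFs, this direction is essentially due to \citet{RTKS20}.

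\subsection{Admissible, Complete and Stable Semantics}\label{sub:com}

We say that $u$ \emph{touches} $w$, written $u\tch w$, if $G$ has a path from $u$ to $w$ on which no vertex except possibly the last is in $Z$. This relation is reflexive and transitive.

\begin{lemma}\label{lem:chain}
Suppose that $Z$ does not separate $X$ from $Y$ for $\sigma\in\{\adm,\com,\allowbreak\pref,\stb\}$. Then there are $x\in X$, $y\in Y$, vertices $u_1,\dots,u_m\notin Z$ and vertices $z_i,z_i'$ for $1\le i<m$ such that
\[
u_1\tch x,\qquad u_i\tch z_i,\qquad u_{i+1}\tch z_i',\qquad u_m\tch y.
\]
For \stb{} we have $z_i=z_i'$. For \adm{} and \com{} we have $z_i=z_i'\in Z$. For \pref{}, both $z_i$ and $z_i'$ are in $Z$ and in the same SCC.
\end{lemma}
\begin{proof}
Take an undirected path from $X$ to $Y$ in the remaining graph. For \stb{}, let the $z_i$ be its inner vertices, and let $u_i$ be the vertex at which its $i$-th edge starts in $G$.

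In the other cases let $W=X\cup Y\cup Z$. Every remaining vertex $v$ touches some $w(v)\in W$, where we take $w(v)=v$ for $v\in W$. Consider an edge $u\to v$ of the path. If $u\notin Z$, then $u$ touches both $w(u)$ and $w(v)$. If $u\in Z$, then $\sigma=\pref$ and $u,v$ are in one SCC. In this case either $v\in Z$, or $v\notin Z$ touches both $w(v)$ and a vertex of $Z$ in this SCC.

We obtain a sequence in $W$ from $X$ to $Y$ with two kinds of steps. Consecutive members are touched by a common vertex outside $Z$, or, for \pref{} only, they are vertices of $Z$ in one SCC. Keep the part from the last member of $X$ to the next member of $Y$, and merge consecutive steps of the second kind.
\end{proof}

We build an AF along this chain. Put two mutually attacking arguments $s_i,\bar s_i$ into the module of $u_i$. If $u_i\tch w$, we can \emph{relay} $s\in\{s_i,\bar s_i\}$ to $w$ along a witnessing path. At each further vertex of the path that is outside $Z$, add fresh arguments $n$ and $s'$ to its module. The previous copy of $s$ attacks $n$, and $n$ attacks the new copy $s'$.

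Denote the last copy by $s[w]$; it is $s$ itself if nothing was added. Its module is outside $Z$ and belongs to $w$ or to an in-neighbour of $w$. It belongs to $w$ if $w\notin Z$. In a complete labelling $s[w]$ has the label of $s$. In an admissible labelling $s[w]$ can be $\In$ only if $s$ is.

Create $s_1[x]$ and $\bar s_m[y]$. For $1\le i<m$, put an argument $c_i$ into the module of $z_i$. It is attacked by itself, by $\bar s_i[z_i]$ and by $s_{i+1}[z_i]$. There is a stable labelling $L_1$ in which all $s_i$ are $\In$, and a stable labelling $L_2$ in which all $\bar s_i$ are $\In$. The modules of $Z$ contain only arguments $c_i$, and these are $\Out$ in both.

Let $\sigma\in\{\adm,\com,\stb\}$, and suppose that a $\sigma$-labelling agrees with $L_1$ on $X\cup Z$ and with $L_2$ on $Y$. Then $s_1$ and $\bar s_m$ are $\In$. All $c_i$ are $\Out$, either by stability or because $z_i\in Z$. So for each $i<m$, one of $\bar s_i$ and $s_{i+1}$ is $\In$. By induction all $s_i$ are $\In$, which conflicts with $\bar s_m$.\qed

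\subsection{Preferred Semantics}

We keep the arguments $s_i,\bar s_i$ and the relays to $x$ and $y$, but replace $c_i$. Add a self-attacking argument $g_i$, attacked by $s_i[z_i]$ and placed in the same module. Likewise add a self-attacking argument $g_i'$, attacked by $\bar s_{i+1}[z_i']$ and placed in the same module.

Choose a closed walk $v_1,\dots,v_k,v_1$ in $G$ through $z_i$ and $z_i'$. If $z_i=z_i'$, use just this vertex, with $k=1$. Put fresh arguments $b_j,b_j'$ into the module of $v_j$, with the attacks
\[
(b_j,b_j'),\qquad (b_j',b_j'),\qquad (b_j',b_{j+1}),
\]
where indices are taken modulo $k$. We call this the $i$-th \emph{ring}. Let $g_i$ attack some $b_j$ in the module of $z_i$, and let $g_i'$ attack some $b_j$ in the module of $z_i'$.

In a complete labelling no self-attacker is $\In$, so no $b_j$ is $\Out$. Moreover, $b_{j+1}$ can be $\In$ only if $b_j$ is. The ring therefore has at most two complete labellings. It can always be entirely $\Un$. It can have all $b_j$ labelled $\In$ exactly if $g_i$ and $g_i'$ are $\Out$, that is, if $s_i$ and $\bar s_{i+1}$ are $\In$.

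Thus the preferred labellings correspond to the ways of choosing one argument from each pair $s_i,\bar s_i$. The $i$-th ring is decided iff $s_i$ and $\bar s_{i+1}$ are chosen. Let $L_1$ choose all $s_i$ and let $L_2$ choose all $\bar s_i$. Both leave all rings undecided. They agree on $Z$, whose modules contain only ring arguments.

A preferred labelling that agrees with $L_1$ on $X$ and with $L_2$ on $Y$ chooses $s_1$ and $\bar s_m$. Hence it decides some ring, and so it differs from $L_1$ on $Z$.\qed

\subsection{Semi-Stable and Stage Semantics}

Let $v_0,\dots,v_m$ be an undirected path from $X$ to $Y$. Put $K_0=\{s_0,p,q\}$ into the module of $v_0$, and $K_i=\{s_i,\bar s_i\}$ into that of $v_i$ for $i\geq1$. Distinct members of each $K_i$ attack each other. Add the following self-attacking arguments:
\begin{itemize}
\item for $1\le i\le m$, an argument $c_i$ attacked by $s_i$ and by each member of $K_{i-1}\setminus\{s_{i-1}\}$, placed at the vertex to which the $i$-th edge points;
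\item at $v_0$, an argument $f_1$ attacked by $s_0$ and by $p$, an argument $f_2$ attacked by $s_0$, and an argument $f_3$ attacked by $q$;
\item at $v_m$, an argument $g$ attacked by $s_m$ and an argument $\bar g$ attacked by $\bar s_m$.
\end{itemize}
A conflict-free set has all $K_i$ in its range iff it consists of one member of each $K_i$. Such sets are admissible. Consider
\begin{align*}
E_1&=\{p,\bar s_1,\dots,\bar s_m\}, &&\text{whose range misses exactly } f_2,f_3,g,\\
E_2&=\{q,\bar s_1,\dots,\bar s_{m-1},s_m\}, &&\text{whose range misses exactly } f_1,f_2,\bar g,\\
E_3&=\{s_0,\dots,s_m\}, &&\text{whose range misses exactly } f_3,\bar g.
\end{align*}

A conflict-free set whose range includes that of $E_1$ contains $\bar s_m$. Because of $c_m,\dots,c_1$ it contains no $s_i$, and because of $f_1$ it contains $p$. So it is $E_1$. A conflict-free set whose range includes that of $E_2$ contains $q$ and $s_m$, so it has the same range as $E_2$. Hence $E_1$ and $E_2$ are both semi-stable and stage extensions. Their labellings differ only at $v_0$ and $v_m$.

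A combination of the two would contain $p$ and $s_m$. Its range would miss $f_2$, $f_3$ and $\bar g$, and so be properly contained in that of $E_3$. This completes the proof of Theorem~\ref{thm:modules}.\qed

\section{Characterizing Complete Semantics}\label{sec:char}

Preferred semantics loses d-separation because it discards some complete extensions. One might hope that a more careful selection avoids this loss. We show that it cannot, as long as extensions always exist and the following principle holds.

\begin{definition}[Stable splitting]
A semantics $\sigma$ satisfies \emph{stable splitting} if for every SETAF $SF$, every uninfluenced set $U$ and every $E\in\stb(\proj{SF}{U})$,
\[
\{D\in\sigma(SF)\mid D\cap U=E\}=\{E\cup E'\mid E'\in\sigma(SF^E)\}.
\]
\end{definition}

This is the case of splitting \citep{Baumann11} in which the first part leaves nothing undecided. Once $E$ is labelled $\In$ and $E^+$ is labelled $\Out$, the verdicts on the remaining arguments are the same in $SF$ and in $SF^E$. So the principle holds for \adm{}, \com{} and \stb{}. It also holds for \pref{}, because every conflict-free superset of $E$ meets $U$ exactly in $E$.

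\begin{theorem}\label{thm:char}
Let $\sigma$ be a SETAF semantics that satisfies stable splitting and agrees with \grd{} whenever all cycles of the primal graph are loops. The following are equivalent:
\begin{enumerate}
\item $\sigma=\com$;
\item for every diagram $G$, d-separation implies independence under $\sigma$ in all SETAFs over $G$;
\item $\{x\}\perp_\sigma\{y\}\mid\{z_1,z_2\}$ holds in all SETAFs over the diagram $G_0$ of Example~\ref{ex:G0}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:modules}, 1 implies 2, and 3 is an instance of 2. Assume 3.

We first prove an \emph{exchange property}. Let $L$ be a $\sigma$-labelling of both $(A,R)$ and $(A,R')$, and let $A$ be the disjoint union of $A_1$ and $A_2$. Then $L$ is a $\sigma$-labelling of the hybrid SETAF that takes the attacks on $A_1$ from $R$ and those on $A_2$ from $R'$.

To see this, form a SETAF $SF^*$ on $A$ and two fresh, mutually attacking pairs $s,\bar s$ and $r,\bar r$. For $h\in A_1$ it has the attacks
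\[
(T\cup\{s\},h)\ \text{ for }(T,h)\in R,\qquad (T\cup\{\bar s\},h)\ \text{ for }(T,h)\in R'.
\]
For $h\in A_2$ use $r,\bar r$ in the same way. This is a SETAF over $G_0$ with modules $\{s,\bar s\}$, $A_1$, $A_2$ and $\{r,\bar r\}$. Its reducts by $\{s,r\}$, $\{\bar s,\bar r\}$ and $\{s,\bar r\}$ are $(A,R)$, $(A,R')$ and the hybrid, respectively. By stable splitting, $SF^*$ has two $\sigma$-labellings that equal $L$ on $A$, one accepting $s,r$ and one accepting $\bar s,\bar r$. By 3, it has one that equals $L$ on $A$ and accepts $s,\bar r$. Stable splitting now gives the exchange property.

Let $SF=(A,R)$ be arbitrary. For both $\sigma$ and \com{}, adding an isolated argument just adds it to every extension, by stable splitting. So we may assume that $SF$ has an isolated argument $t$, and consider only labellings $L$ with $L(t)=\In$.

Let $SF_L$ have the arguments $A$, the attack $(t,b)$ for each $b$ labelled $\Out$, and the attack $(b,b)$ for each $b$ labelled $\Un$. For $a\in A$, let $SF_a$ take the attacks on $a$ from $SF$ and all other attacks from $SF_L$. In these SETAFs all cycles are loops. By Lemma~\ref{lem:even} each has exactly one complete labelling, which by assumption is its only $\sigma$-labelling. Hence $L$ is a $\sigma$-labelling of $SF_L$. It is a $\sigma$-labelling of $SF_a$ iff $L(a)=\widehat L(a)$ holds in $SF$.

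If $L$ is a $\sigma$-labelling of $SF$, exchange with $SF_L$ shows that it is a $\sigma$-labelling of every $SF_a$. So it is complete in $SF$. Conversely, if $L$ is complete in $SF$, it is a $\sigma$-labelling of every $SF_a$. Start from $SF_L$ and exchange with one $SF_a$ after another, each time taking over the attacks on $a$. This shows that $L$ is a $\sigma$-labelling of $SF$.
\end{proof}

The agreement with \grd{} holds for every semantics that always returns a non-empty set of complete extensions. None of the three requirements can be dropped: \grd{} fails only stable splitting, \adm{} fails only the agreement with \grd{}, and \pref{} fails only d-separation. Collective attacks enter the proof by letting one argument switch a whole set of attacks on and off.

\section{Separation of Single Arguments}\label{sec:single}

A module can contain cycles of its own, but a single argument cannot make a choice by itself. A graph on the arguments therefore guarantees more independences than a diagram. Let $G$ be a digraph on $V$, possibly with loops. A \emph{SETAF within $G$} has the arguments $V$, and its primal graph is a subgraph of $G$. Fix $X,Y,Z\subseteq V$. We use the relation $\tch$ of Section~\ref{sub:com}, and say that one set touches another if some member of the first touches some member of the second.

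\begin{definition}[Trail]
A \emph{choice} is an even cycle of $G-Z$. A \emph{junction} is
\begin{itemize}
\item for \com{}, a single vertex of $Z$;
\item for \stb{}, a single vertex of $Z$ or an odd cycle of $G-Z$;
\item for \pref{}, a strongly connected bipartite subgraph of $G$ that meets $Z$ (possibly a single vertex).
\end{itemize}
A \emph{$\sigma$-trail} is a sequence $C_1,J_1,C_2,\dots,J_{m-1},C_m$ of choices and junctions, with $m\geq1$, such that $C_1$ touches $X$, $C_m$ touches $Y$, and both $C_i$ and $C_{i+1}$ touch $J_i$. For \pref{} we also require $J_i$ to be disjoint from $C_i$ and $C_{i+1}$.
\end{definition}

\begin{proposition}\label{prop:sound}
Let $\sigma\in\{\com,\stb,\pref\}$. If there is no $\sigma$-trail, then $\ind{\sigma}$ holds in every SETAF within $G$.
\end{proposition}
\begin{proof}
Call a choice \emph{left} if it ends a sequence that meets all conditions on a $\sigma$-trail except that of touching $Y$. Call it \emph{right} otherwise. Choices that touch $X$ are left, and choices that touch $Y$ are right. Let $W$ be $X\cup Y\cup Z$, together with the vertices of all odd cycles of $G-Z$ if $\sigma=\stb$. Let $U$ be the set of vertices with a path to $W$.

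No $v\in U$ is touched by both a left and a right choice. Indeed, $v$ touches some $w\in W$, so both choices would touch $w$. This is impossible for $w\in X\cup Y$. Any other $w$ lies in a junction that makes the right choice left.

Let $L_1,L_2$ be $\sigma$-labellings that agree on $Z$. Define $L$ on $U$ as $L_1$ on the vertices touched by a left choice, and as $L_2$ elsewhere. By Lemma~\ref{lem:even}, every vertex on which $L_1$ and $L_2$ differ is touched by a choice. So $L$ agrees with $L_1$ on $X\cup Z$ and with $L_2$ on $Y$.

Suppose that $B\subseteq U$ is not covered. Then there are $a,a'\in N[B]\setminus Z$ with $L(a)\neq L_2(a)$ and $L(a')\neq L_1(a')$. Lemma~\ref{lem:even} gives choices $C$ and $C'$ that touch $a$ and $a'$, respectively. The choice $C$ is left, $C'$ is right, and both touch $B$. In particular $B$ is not a singleton. For \com{} and \stb{}, Lemma~\ref{lem:glue} now applies.

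For \pref{}, suppose in addition that $B$ spans a strongly connected bipartite subgraph and is undecided in $L$. We may take $C$ and $C'$ to be decided in both $L_1$ and $L_2$, and hence disjoint from $B$. If $B$ meets $Z$, it is a junction that makes $C'$ left. Otherwise both choices touch every vertex of $B$. Both cases are contradictory, so Lemma~\ref{lem:glue} applies again.
\end{proof}

\subsection{Complete and Stable Semantics}

The converse needs collective attacks.

\begin{example}
Let $G$ consist of the cycles $x\rightleftarrows x'$, $a\rightleftarrows a'$, $y\rightleftarrows y'$ and the edges
\[
x\to z_1\leftarrow a\to z_2\leftarrow y.
\]
There is a \com-trail from $x$ to $y$ given $\{z_1,z_2\}$. Yet the independence holds in every AF within $G$. In an AF, the label of $z_i$ is determined by the highest label among its attackers. So we can combine $L_1$ and $L_2$ by taking, on $\{a,a'\}$, the one that gives $a$ the higher label.
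\end{example}

\begin{theorem}\label{thm:single}
Let $\sigma\in\{\com,\stb\}$. Then $\ind{\sigma}$ holds in every SETAF within $G$ iff there is no $\sigma$-trail.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sound}, it remains to turn a trail into a counterexample. Take a trail with $m$ minimal. Let $x\in X$ be touched by $C_1$ and $y\in Y$ by $C_m$, and put $J_0=\{x\}$ and $J_m=\{y\}$. The vertices of a choice all touch each other, and so do those of a junction. By minimality,
\begin{equation}\label{eq:min}
C_i\text{ touches }J_j\text{ only if }j\in\{i-1,i\}.
\end{equation}

\emph{Step 1: disjoint regions.} Consider the vertices that touch some $J_j$. Among them, let $V_i$ contain those touched by $C_i$ and by no other choice of the trail. Let $M_i$ contain those touched by exactly $C_i$ and $C_{i+1}$. These sets are pairwise disjoint. From~\eqref{eq:min} we get $C_i\subseteq V_i$, $x\in V_1$, $y\in V_m$, and $J_i\subseteq M_i$ for $0<i<m$. A vertex of $Z$ touches only itself, so it lies in one of these sets only if it is one of the junctions.

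Every vertex of $V_i$ is reachable from $C_i$ inside $V_i$. Keep the edges of $C_i$ and one incoming edge for each other vertex of $V_i$, so that this reachability is preserved. Make each kept edge an attack. Along a chain of such attacks, the labels of a complete labelling determine each other. So $V_i$ has three complete labellings: the undecided one and two opposite stable ones. Each is determined by the label of any one vertex.

Let $0<i<m$. By~\eqref{eq:min}, a path witnessing that $C_i$ touches $J_i$ runs first in $V_i$ and then in $M_i$. Let $P$ be its part from the last vertex in $V_i$ to the first vertex in $J_i$. In the same way, take a path $P'$ that starts in $V_{i+1}$, continues in $M_i$, and stops at its first vertex in $P\cup J_i$. Keep the edges of $P$ and $P'$, and those of $J_i$ if it is an odd cycle.

If $P'$ ends in $J_i$, let $K_i=J_i$. Otherwise let $K_i$ consist of the end vertex of $P'$. Exactly two kept edges enter $K_i$ from outside, one from a vertex $p_i$ of $P$ and one from a vertex $q_i$ of $P'$. If $K_i\neq J_i$, exactly one kept edge enters $J_i$ from outside, say from $r_i$. Every edge of $P$ or $P'$ that ends outside $K_i\cup J_i$ becomes an attack. Unused vertices remain isolated.

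\emph{Step 2: tuning.} Let $K$ be $K_i$ or $J_i$. To \emph{tune $K$ to $\In$}, make each kept edge ending in $K$ a separate attack. To \emph{tune $K$ to $\Out$}, give each vertex of $K$ one attack, whose tail consists of all its kept in-neighbours. If $K$ is tuned to $\ell$, call it \emph{triggered} if some kept edge enters it from an outside vertex labelled $\ell$. We use two facts.
\begin{enumerate}
\item[(a)] If $K$ is not an odd cycle, a complete labelling gives its only vertex the label opposite to $\ell$ iff $K$ is triggered.
\item[(b)] If $K$ is an odd cycle and its outside in-neighbours are decided, then $K$ admits decided labels that equal their verdicts iff it is triggered.
\end{enumerate}
For (b), a trigger fixes the label of one vertex, and the other labels follow around the cycle. Without a trigger the labels would have to alternate.

\emph{Step 3: two labellings.} Let $L_1,L_2$ be the two stable labellings on $V_1$. Suppose that they are defined and opposite on $V_i$. They propagate to opposite labels at $p_i$. Tune $K_i$ to $\ell_i=L_2(p_i)$. On $V_{i+1}$, let $L_1$ be the stable labelling that propagates to $L_1(q_i)=\ell_i$, and let $L_2$ be the other one. Then both trigger $K_i$. If $K_i\ne J_i$, they agree on $K_i$ by (a), and hence on $r_i$. In this case tune $J_i$ to the common label of $r_i$.

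Now both labellings trigger every $J_i$ with $0<i<m$. By (a) and (b), they extend to stable labellings of the whole SETAF that agree on $Z$.

\emph{Step 4: no combination.} Let $L$ be a $\sigma$-labelling that agrees with $L_1$ on $Z\cup\{x\}$. Then $L=L_1$ on $V_1$. Suppose that $L=L_1$ on $V_i$, where $i<m$. The labelling $L$ triggers $J_i$, by (a) if $J_i\subseteq Z$, and by (b) and stability otherwise. If $K_i\neq J_i$, then $L$ agrees with $L_1$ on $r_i$ and hence on $K_i$. So in either case $L$ triggers $K_i$. Since $L(p_i)=L_1(p_i)\neq\ell_i$, we get $L(q_i)=\ell_i=L_1(q_i)$. Hence $L=L_1$ on $V_{i+1}$. By induction $L(y)=L_1(y)\neq L_2(y)$.
\end{proof}

\subsection{Preferred Semantics}

For preferred semantics the converse of Proposition~\ref{prop:sound} fails in general. For instance, delete the loops from the primal graph of Example~\ref{ex:running}. A \pref-trail remains, but there is no \stb-trail. Without odd cycles every preferred labelling is stable, by the proof of Lemma~\ref{lem:glue}, so the independence holds.

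We obtain the converse when loops are unrestricted and the query asks whether $Z$ divides the rest of the framework into two independent parts.

\begin{theorem}\label{thm:pref}
Let $G$ have a loop at every vertex, and let $X\cup Y\cup Z=V$. Then $\ind{\pref}$ holds in every SETAF within $G$ iff there is no \pref-trail.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop:sound}. Suppose that there is a \pref-trail. If there is a \com-trail, the previous proof gives two stable labellings without a complete combination, and we are done. So assume that there is none.

Then every choice touches exactly one of $X$ and $Y$, and lies in that set. Hence the trail has consecutive choices $C\subseteq X$ and $C'\subseteq Y$, with a junction $B$ disjoint from both. No vertex is touched by both $C$ and $C'$, since it would lie in $X$, $Y$ or $Z$ and yield a \com-trail. Take shortest paths witnessing that $C$ and $C'$ touch $B$, with last edges $p\to b$ and $p'\to b'$. The cycle $C$ with its path is disjoint from $C'$ with its path. Make all their edges attacks, except the two last edges.

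Let $\beta\colon B\to\{\In,\Out\}$ be a two-colouring of $B$. For $v\in B$, let $N_v$ be the set of its in-neighbours in the subgraph $B$, together with $p$ if $v=b$ and $p'$ if $v=b'$. As $b\neq b'$, each $N_v$ meets $B$. The attacks on $v$ are
\begin{align*}
&(N_v,v)\text{ and }(v,v) &&\text{if }\beta(v)=\Out,\\
&(\{n,v\},v)\text{ for all }n\in N_v &&\text{if }\beta(v)=\In.
\end{align*}
All remaining vertices are isolated.

In a complete labelling, $v$ cannot have the label opposite to $\beta(v)$. It has the label $\beta(v)$ iff all of $N_v$ has the label opposite to $\beta(v)$. By strong connectivity, $B$ is either entirely undecided or labelled by $\beta$. The first is always possible. The second is possible iff $p$ and $p'$ have the labels opposite to $\beta(b)$ and $\beta(b')$. This singles out one of the two stable labellings of $C$ and one of those of $C'$. Call them \emph{enabling}.

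A preferred labelling thus selects a stable labelling of each of $C$ and $C'$, and it decides $B$ iff both are enabling. Let $L_1$ be enabling only on $C$, and $L_2$ only on $C'$. They agree on $Z$. A preferred labelling that agrees with $L_1$ on $X$ and with $L_2$ on $Y$ decides $B$, so it differs from them on $B\cap Z\neq\emptyset$.
\end{proof}

\section{Computational Aspects}\label{sec:computation}

The criteria of Table~\ref{tab:criteria} can be tested in linear time by graph search. For single arguments, the complexity depends on the semantics.

\begin{theorem}\label{thm:complexity}
Consider the problem of deciding, given $G$, $X$, $Y$ and $Z$, whether $\ind{\sigma}$ holds in every SETAF within $G$.
\begin{enumerate}
\item For $\sigma\in\{\com,\stb\}$ it is solvable in polynomial time.
\item For $\sigma=\pref$ it is coNP-hard. It is coNP-complete on the instances where $G$ has all loops and $X\cup Y\cup Z=V$.
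\end{enumerate}
\end{theorem}
\begin{proof}
1) Vertices in one SCC of $G-Z$ touch the same vertices and are touched by the same vertices. So it suffices to know which of these SCCs contain an even cycle and which contain an odd cycle. The existence of a trail is then a connectivity question. Odd cycles are detected by a bipartiteness test. Whether a digraph has an even cycle is decidable in polynomial time \citep{RST99,McCuaig04}.

2) On the restricted instances, the proof of Theorem~\ref{thm:pref} shows that every failure is certified by a trail with at most two choices. This gives membership in coNP.

For hardness, we use that it is NP-complete to decide whether a digraph $D$ has a simple path of even length from $s$ to $t\neq s$ \citep{LP84}. Add to $D$ a path $t\to z_1\to z_2\to z_3\to s$ through new vertices, and let $Z$ contain all vertices so far. Add cycles of length two on new sets $X=\{x,x'\}$ and $Y=\{y,y'\}$, the edges $x\to z_1$ and $y\to z_2$, and all loops.

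The only choices are $X$ and $Y$. So a \pref-trail exists iff some strongly connected bipartite subgraph contains $z_1$ and $z_2$. Such a subgraph has an even cycle through $z_1$, and conversely every even cycle through $z_1$ is such a subgraph. These cycles consist of the four new edges from $t$ to $s$ and an even path from $s$ to $t$ in $D$. By Theorem~\ref{thm:pref}, the independence is guaranteed iff $D$ has no such path.
\end{proof}

Consequently, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time criterion on single arguments is exact for preferred semantics.

\section{Conclusion}

We determined the conditional independences that a diagram of modules guarantees under six semantics (Table~\ref{tab:criteria}). This shows how far the relevance principles studied by \citet{DKUW22} reach. At the level of modules, non-interference accounts for every independence of semi-stable and stage semantics, and evaluation along SCCs accounts for every independence of preferred semantics. Admissible, complete and stable semantics have further independences inside SCCs. Under the assumptions of Theorem~\ref{thm:char}, one of these characterizes complete semantics. This is a representation result of the kind that \citet{TV17} call for.

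Our criteria concern all frameworks with a given structure, and a particular framework may have additional independences. Two cases remain open. We have no exact criterion for preferred semantics on single arguments beyond the setting of Theorem~\ref{thm:pref}, and we have not treated naive semantics. It would also be useful to extend the criteria to collective supports, for which splitting has recently been developed \citep{BBBR26}.

\begin{thebibliography}{99}\small

\bibitem[Aracena(2008)]{Aracena08}
J.~Aracena. Maximum number of fixed points in regulatory Boolean networks. \emph{Bulletin of Mathematical Biology} 70, 2008.

\bibitem[Baroni et~al.(2014)]{BBCGTV14}
P.~Baroni, G.~Boella, F.~Cerutti, M.~Giacomin, L.~van~der Torre, and S.~Villata. On the input/output behavior of argumentation frameworks. \emph{Artificial Intelligence} 217, 2014.

\bibitem[Baroni and Giacomin(2007)]{BG07}
P.~Baroni and M.~Giacomin. On principle-based evaluation of extension-based argumentation semantics. \emph{Artificial Intelligence} 171, 2007.

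\bibitem[Baroni et~al.(2005)]{BGG05}
P.~Baroni, M.~Giacomin, and G.~Guida. SCC-recursiveness: a general schema for argumentation semantics. \emph{Artificial Intelligence} 168, 2005.

\bibitem[Baumann(2011)]{Baumann11}
R.~Baumann. Splitting an argumentation framework. In \emph{Proc.\ LPNMR}, 2011.

\bibitem[Berthold et~al.(2026)]{BBBR26}
M.~Berthold, L.~Bl\"umel, G.~Buraglio, and A.~Rapberger. Splitting argumentation frameworks with collective attacks and supports. arXiv:2604.28112, 2026.

\bibitem[Bl\"umel et~al.(2025)]{BRTT25}
L.~Bl\"umel, A.~Rapberger, M.~Thimm, and F.~Toni. On independence and SCC-recursiveness in assumption-based argumentation. In \emph{Proc.\ IJCAI}, 2025.

\bibitem[Caminada et~al.(2012)]{CCD12}
M.~Caminada, W.~Carnielli, and P.~E. Dunne. Semi-stable semantics. \emph{Journal of Logic and Computation} 22, 2012.

\bibitem[Dung(1995)]{Dung95}
P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77, 1995.

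\bibitem[Dvo\v{r}\'ak et~al.(2022)]{DKUW22}
W.~Dvo\v{r}\'ak, M.~K\"onig, M.~Ulbricht, and S.~Woltran. Rediscovering argumentation principles utilizing collective attacks. In \emph{Proc.\ KR}, 2022. arXiv:2205.03151.

\bibitem[Dvo\v{r}\'ak et~al.(2021)]{DKW21}
W.~Dvo\v{r}\'ak, M.~K\"onig, and S.~Woltran. Graph-classes of argumentation frameworks with collective attacks. In \emph{Proc.\ JELIA}, 2021.

\bibitem[Flouris and Bikakis(2019)]{FB19}
G.~Flouris and A.~Bikakis. A comprehensive study of argumentation frameworks with sets of attacking arguments. \emph{International Journal of Approximate Reasoning} 109, 2019.

\bibitem[Forr\'e and Mooij(2017)]{FM17}
P.~Forr\'e and J.~M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

\bibitem[Geiger and Pearl(1990)]{GP90}
D.~Geiger and J.~Pearl. On the logic of causal models. In \emph{Uncertainty in Artificial Intelligence 4}, 1990.

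\bibitem[Geiger et~al.(1990)]{GVP90}
D.~Geiger, T.~Verma, and J.~Pearl. Identifying independence in Bayesian networks. \emph{Networks} 20, 1990.

\bibitem[LaPaugh and Papadimitriou(1984)]{LP84}
A.~S. LaPaugh and C.~H. Papadimitriou. The even-path problem for graphs and digraphs. \emph{Networks} 14, 1984.

\bibitem[Lauritzen et~al.(1990)]{LDLL90}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks} 20, 1990.

\bibitem[McCuaig(2004)]{McCuaig04}
W.~McCuaig. P\'olya's permanent problem. \emph{Electronic Journal of Combinatorics} 11, 2004.

\bibitem[Nielsen and Parsons(2006)]{NP06}
S.~H. Nielsen and S.~Parsons. A generalization of Dung's abstract framework for argumentation: arguing with sets of attacking arguments. In \emph{Proc.\ ArgMAS}, 2006.

\bibitem[Pearl(1988)]{Pearl88}
J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

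\bibitem[Rienstra et~al.(2020)]{RTKS20}
T.~Rienstra, M.~Thimm, K.~Kersting, and X.~Shao. Independence and d-separation in abstract argumentation. In \emph{Proc.\ KR}, 2020.

\bibitem[Robertson et~al.(1999)]{RST99}
N.~Robertson, P.~D. Seymour, and R.~Thomas. Permanents, Pfaffian orientations, and even directed circuits. \emph{Annals of Mathematics} 150, 1999.

\bibitem[Spirtes(1995)]{Spirtes95}
P.~Spirtes. Directed cyclic graphical representations of feedback models. In \emph{Proc.\ UAI}, 1995.

\bibitem[Thimm(2022)]{Thimm22}
M.~Thimm. Revisiting initial sets in abstract argumentation. \emph{Argument \& Computation} 13, 2022.

\bibitem[van~der Torre and Vesic(2017)]{TV17}
L.~van~der Torre and S.~Vesic. The principle-based approach to abstract argumentation semantics. \emph{IfCoLog Journal of Logics and their Applications} 4, 2017.

\end{thebibliography}
\end{document}
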